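# Tight locking of excess spike synchrony in periodically driven, homogeneously connected balanced networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In motor cortex, spike coincidences in excess of chance lock more sharply to the beta cycle than the spikes themselves. This has been read as a signature of cell assemblies. Kühn and Helias asked whether a periodically driven random network could account for it, and in linear response found only a smooth modulation. We treat the question without linearization or moment closure. Our networks consist of noisy binary neurons with dense random connections, synapses of order $N^{-1/2}$, dominant inhibition, and equal input statistics for excitatory and inhibitory cells. The drive is of order $\sqrt N$, nondegenerate and non-saturating. The limit $N\to\infty$ is taken in a fixed cycle after the transient, with bins of width $N^{-\kappa}$, $0<\kappa<1/2$.

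We prove that $N$ times the phase histogram of excess coincidences per pair is asymptotically a bounded density plus point masses with explicit positions and weights. For sinusoidal drive there is a sharp amplitude threshold, with no point mass below it and exactly one above it. If neurons also fire spontaneously, this point mass can carry almost all of the excess while the firing rate is almost constant. With suitable waveforms, a single inhibitory population then approximates any prescribed shape of the histogram.

## Author summary

Inhibitory feedback usually keeps the total activity of a large network close to a value set by its input. When the input falls faster than neurons can switch off, the feedback loses control and random deviations build up. When the input recovers, the feedback removes the accumulated deviation almost at once, through a surplus or a shortage of spikes shared by all neurons. We prove, for a class of random networks, that this produces excess coincidences at one precise phase of the cycle. Sharp phase locking of synchrony therefore does not by itself show that a circuit contains specially wired groups of neurons.

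## Introduction

Whether synchronous spikes carry information beyond firing rates depends on how much synchrony a network produces merely by being connected. For stationary activity this baseline is well studied [1–3]. Cortical activity, however, oscillates. Denker et al. [4] applied the Unitary Event analysis [5] to monkey motor cortex. They found that excess coincidences prefer a phase of the beta oscillation more strongly than the locking of single spikes predicts, and they attributed this to cell assemblies.

Kühn and Helias [6] examined the alternative that an unstructured network with periodic input is enough. Using a Gaussian moment closure, they computed the covariances of binary neurons to first order in the drive. The covariances follow the cycle, but their first harmonic dominates, so the mechanisms identified there do not localize synchrony at one phase. It remained open whether this limitation belongs to random networks or to the linear regime.

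We show that it belongs to the linear regime. We consider the first two architectures of [6]: a single inhibitory population, and a homogeneously connected excitatory–inhibitory network with external input. We work in the dense balanced scaling [2], with a drive strong enough to change the rates by an amount of order one. Van Vreeswijk and Sompolinsky [7] noted that a balanced network tracks its input only up to a maximal speed. We prove that, under the regularity conditions stated below, each return to balance after too fast a decrease of the input creates a point mass of excess coincidences.

Variable response latency is a known source of apparent synchrony [8, 9], and balanced states with silenced populations have been studied in [10]. Here the network generates the variable latency itself, from a smooth input that is identical in every trial, and we compute its law.

The proof has to control the frozen random connectivity at nearly the scale $N^{-1/2}$, in the presence of feedback of strength $\sqrt N$. The limit theorems for asymmetric random networks in [11–13] concern centered couplings, where this feedback is absent. The theorem of MacLaurin and Vilanova [14] includes strong feedback, but it is a law of large numbers for all-to-all networks and stops when balance is lost. We prove an estimate on the input distribution that does not depend on the strength of the feedback.

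## Results

### Binary network model

Time is measured in units of the neuronal time constant. The populations $\beta\in\{E,I,X\}$ have sizes $N_\beta=\gamma_\beta N$. The populations $E$ and $X$ may be absent, and sums run over those present. We call $E$ and $I$ *local* and label them by $\alpha,\alpha'$.

For every local neuron $i$ and every $k\in\beta$, the weight $J_{ik}$ equals $j_\beta/\sqrt N$ with probability $p_\beta>0$ and is zero otherwise. The weights are independent, and $j_I<0\le j_E,j_X$. Each neuron has a state $n_i\in\{0,1\}$ and is updated at the times of its own Poisson clock of rate one. A local neuron has the input

$$h_i(t)=\sum_kJ_{ik}n_k(t)+\sqrt N\,h_{\rm ext}(t),$$

where $h_{\rm ext}$ is a $C^2$ function of period $T$ that includes the threshold.

At an update, the neuron becomes active if $h_i+\sigma\xi\ge0$ and inactive otherwise. Here $\sigma>0$ and $\xi$ is a fresh standard Gaussian variable. We also allow spontaneous firing: with probability $b\in[0,1)$ the outcome is $1$ regardless of the input. The neuron model of [6] is the case $b=0$. With $\Phi$ the standard normal distribution function, the outcome is $1$ with probability

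$$f(h_i)=b+(1-b)\Phi(h_i/\sigma).$$

An external neuron has outcome $1$ with probability $m_X$. The initial states are independent of each other and of $J$, with means $m_0$ for local neurons and $m_X$ for external ones.

As in [6], a *spike* is an update with outcome $1$. Averages $\langle\cdot\rangle$, variances and covariances are taken over trials **with the connectivity held fixed**. The activity and the instantaneous firing rate of a population are

$$x_\beta=\frac1{N_\beta}\sum_{i\in\beta}n_i,\qquad F_\alpha=\frac1{N_\alpha}\sum_{i\in\alpha}f(h_i).$$

Let $k_i(B)$ be the number of spikes of neuron $i$ in a time bin $B$, and let $K_\alpha(B)$ be its average over $i\in\alpha$. Our main observable is the number of coincidences per pair in excess of the prediction from the time-dependent rates:

$$\mathcal C_{\alpha\alpha'}(B)=\frac1{N_\alpha N_{\alpha'}}\sum_{i\in\alpha,\ i'\in\alpha',\ i\ne i'}\Big(\langle k_i(B)k_{i'}(B)\rangle-\langle k_i(B)\rangle\langle k_{i'}(B)\rangle\Big).$$

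### Balanced and free arcs

We assume that inhibition dominates, and we normalize the mean couplings:

$$w=-\gamma_Ep_Ej_E-\gamma_Ip_Ij_I>0,\qquad g_\beta=\frac{\gamma_\beta p_\beta j_\beta}{w},\qquad g_E+g_I=-1 .$$

The activity that balances the input, and the firing rate needed to maintain that activity, are

$$r(t)=g_Xm_X+h_{\rm ext}(t)/w,\qquad \rho(t)=r(t)+r'(t).$$

The firing rate cannot fall below $b$, so the network cannot always follow $r$. Its activity turns out to be

$$m(t)=b+\sup_{s\le t}e^{-(t-s)}\big(r(s)-b\big).\tag{1}$$

We call $\{m=r\}$ the *balanced set* and the components of $\{m>r\}$ the *free arcs*. A free arc begins at a *release* $t_r$ and ends at a *capture* $t_c$. The corresponding firing rate $\nu=m+m'$ equals $\rho$ on the balanced set and $b$ on the free arcs.

We call the drive **regular** if:

1. $\max r>b$ and $\max\rho<1$, so that it activates the network without saturating it;
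2. all zeros of $\rho-b$ are simple;
3. $\rho(t_c)>b$ at every capture.

### Phase profile of the excess coincidences

Define a weighted sum of the single-unit variances,

$$A(t)=\sum_\alpha\frac{g_\alpha^2}{\gamma_\alpha}\,m(t)\big(1-m(t)\big)+\frac{g_X^2}{\gamma_X}\,m_X(1-m_X).$$

On the closure of a free arc put

$$V(t)=A(t)-e^{-2(t-t_r)}A(t_r).\tag{2}$$

Let $U_\beta(t)$ be the instantaneous rate of transitions $0\to1$ per neuron of population $\beta$. Let $D_\beta(t)$ be the rate of transitions in either direction. Both are single-neuron quantities with values in $[0,1]$. Put $R_{\alpha\alpha'}=0$ on the free arcs, and on the balanced set put

$$R_{\alpha\alpha'}(t)=\sum_\beta\frac{g_\beta^2}{\gamma_\beta}\langle D_\beta(t)\rangle+\frac{g_\alpha}{\gamma_\alpha}\langle U_\alpha(t)\rangle+\frac{g_{\alpha'}}{\gamma_{\alpha'}}\langle U_{\alpha'}(t)\rangle.\tag{3}$$

This function is bounded by a constant that depends neither on $N$ nor on the drive.

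**Theorem 1.** *Let the drive be regular. There is a time $t_*$, independent of $N$, with the following property. Fix $t_0\ge t_*$ and $0<\kappa<1/2$, and put $\delta=N^{-\kappa}$. Divide the cycle $[t_0,t_0+T]$ into bins with widths between $\delta/2$ and $2\delta$, such that no bin edge lies within $\delta/\log N$ of a capture. Then the following hold as $N\to\infty$, for almost every sequence of connectivities.*

*(a) Uniformly over the cycle, $\langle x_\alpha(t)\rangle\to m(t)$ and $\langle K_\alpha(B)\rangle=\int_B\nu\,dt+o(\delta)$.*

*(b) Every capture has $V(t_c)>0$, and*

$$\sum_B\Big|\,N\,\mathcal C_{\alpha\alpha'}(B)-\int_BR_{\alpha\alpha'}(t)\,dt-\sum_{t_c\in B}V(t_c)\Big|\longrightarrow0.\tag{4}$$

*(c) The quantity $N\operatorname{Var}\big(\sum_\beta g_\beta x_\beta(t)\big)$ tends to $V(t)$ on the free arcs and to $0$ in the interior of the balanced set.*

The number of bins diverges, and the contribution of each ordinary bin vanishes. A bin that contains a capture keeps the fixed weight $V(t_c)$. Neither its position nor its weight depends on the noise level $\sigma$.

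#### Sinusoidal drive

**Corollary 1.** *Let $r(t)=r_0+r_1\sin\omega t$ with $r_1\ge0$, $r_0+r_1>b$ and $r_0+r_1\sqrt{1+\omega^2}<1$.*

- *If $r_1\sqrt{1+\omega^2}<r_0-b$, the drive is regular and there is no point mass.*
- *If $r_1\sqrt{1+\omega^2}>r_0-b$, the drive is regular and there is exactly one point mass per cycle. The release $t_r$ is the downward crossing of $\rho$ through $b$. The capture $t_c$ is the first later solution of $r(t)-b=e^{-(t-t_r)}(r(t_r)-b)$.*

For $b=0$ and $r_0>0$, tight locking thus sets in at the modulation depth $r_1/r_0=(1+\omega^2)^{-1/2}$. It requires no tuning of the couplings.

#### Single population

Consider $N$ inhibitory neurons without an external population. Then $g_I=-1$, and on the balanced set $R=\langle D_I-2U_I\rangle=-\frac{d}{dt}\langle x_I\rangle$. The limiting histogram, derived in Methods, is

$$-m'(t)\,\mathbf 1_{\{m=r\}}\,dt+\sum_{t_c}V(t_c)\,\delta_{t_c},\tag{5}$$

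where $\delta_{t_c}$ is the unit mass at $t_c$. For $b=0$ the weight is $V(t_c)=m(t_c)(1-e^{-(t_c-t_r)})$.

For example, take $b=0$, $\omega=3$ and $r=0.05(1+\sin\omega t)$. Release and capture occur at phases of about $127^\circ$ and $333^\circ$, and $V(t_c)\approx0.019$. The density in (5) is negative on the rising flank, and its positive part has total mass $0.01$. About two thirds of all positive excess therefore lies at one phase.

Part (c) describes the observable of [6], the population variance of the binary states. Multiplied by $N$, it equals $V(t)$ on the free arc in the limit and drops discontinuously to zero at the capture.

#### Two homogeneously connected populations

With excitation and external input present, the density (3) depends on the type of pair. The point mass does not: it has the same position and weight for $EE$, $EI$ and $II$ pairs. Shared external input adds

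$$g_X^2\gamma_X^{-1}m_X(1-m_X)\big(1-e^{-2(t_c-t_r)}\big)$$

to this weight.

#### Locking at an almost constant firing rate

In the experiment, single spikes lock only weakly. With spontaneous firing, the locking of spikes and the locking of excess coincidences can be separated to any degree.

**Corollary 2.** *Let $b>0$ and $\epsilon>0$, and fix the period.*

*(a) For each of the networks above there is a regular sinusoidal drive with $b\le\nu\le b+\epsilon$ and, for all $N$,*

$$\int_{t_0}^{t_0+T}|R_{\alpha\alpha'}|\,dt\le\epsilon V(t_c).$$

*(b) Let $\pi$ be a probability measure with finite support on the cycle. For the single inhibitory population there is a regular drive with $b\le\nu\le b+\epsilon$ for which a positive multiple of (5) lies within $\epsilon$ of $\pi$ in total variation.*

Finitely supported measures are weakly dense, so (b) approximates every nonnegative shape of the histogram. In both parts the drive is chosen first and $N$ then tends to infinity.

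#### Synchrony inside the capture bin

Fix a capture $t_c\ge t_*$ of a regular drive. With $m_E=m_I=m(t_c)$, put

$$\varsigma_c^2=w^{-2}\Big(\sigma^2+\sum_\beta\gamma_\beta p_\beta(1-p_\beta)j_\beta^2m_\beta\Big),\qquad G_c(y)=b+(1-b)\Phi(y/\varsigma_c).$$

Let $\hat y$ solve $\hat y'=\rho(t_c)-G_c(\hat y)$ with $G_c(\hat y(0))=(b+\rho(t_c))/2$. The onset profile $\Psi=G_c\circ\hat y$ increases strictly from $b$ to $\rho(t_c)$.

**Theorem 2.** *There are deterministic times $t_N=t_c+O(\log N/\sqrt N)$ such that, for almost every sequence of connectivities and every $s\in\mathbb R$,*

$$F_\alpha\big(t_N+s/\sqrt N\big)\longrightarrow\Psi(s+s_0\xi)\quad\text{in law},\qquad s_0=\frac{\sqrt{V(t_c)}}{\rho(t_c)-b},$$

*where $\xi$ is standard Gaussian. For every $k\ge2$, the excess joint firing intensity $\langle\prod_if(h_i)\rangle-\prod_i\langle f(h_i)\rangle$ at this time, averaged over sets of $k$ neurons in $\alpha$, tends to*

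$$\mathbb E\big[\Psi(s+s_0\xi)^k\big]-\big(\mathbb E\,\Psi(s+s_0\xi)\big)^k>0 .$$

On this finest time scale, the random network has excess synchrony of order one in groups of every fixed size.

## Methods

We work on a fixed interval $[0,t_1]$ that contains all arcs under consideration. The positive constants $c,C$ do not depend on $N$. The symbol $\Lambda$ denotes a power of $\log N$ that may increase from line to line.

An event holds *with overwhelming probability* if its failure probability decays faster than every power of $N$. By Markov's inequality and the Borel–Cantelli lemma, it then also has overwhelming probability given the connectivity, for almost every sequence of connectivities.

We use three standard facts about martingales $M$ started at zero.

- **Azuma–Hoeffding.** If $M$ has $L$ increments bounded by $c$, then $\mathbb P(\max|M|>xc\sqrt L)\le2e^{-x^2/2}$.
- **Freedman's inequality** [15]. If the jumps are at most $c$ and the predictable variation is at most $v$, then $\mathbb P(\sup|M|>x)\le2e^{-x^2/(2v+2cx)}$.
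- **Central limit theorem** [16]. Suppose the jumps are bounded by constants tending to zero, and the predictable variations converge in probability to a continuous deterministic function. Then $M$ converges in law to a centered Gaussian process with that variance.

### Gaussian distribution of the inputs

Write $h_i=wy+\zeta_i$, where

$$y=\sqrt N\Big(r+\sum_\alpha g_\alpha x_\alpha+g_X(x_X-m_X)\Big),\qquad\zeta_i=Z_i\cdot n,\qquad Z_{ik}=J_{ik}-\mathbb EJ_{ik}.\tag{6}$$

For two network states define the overlap $(n,n')=\sum_k\mathbb E[Z_{ik}^2]\,n_kn'_k$, which does not depend on $i$. Put $q(t)=(n(t),n(t))$.

**Proposition.** *With overwhelming probability, for all $t\le t_1$ we have $\max_i|\zeta_i(t)|\le\log N$ and*

$$\sup_{u\in\mathbb R}\Big|\frac1{N_\alpha}\sum_{i\in\alpha}\Phi\Big(\frac{u+\zeta_i(t)}\sigma\Big)-\Phi\Big(\frac u{\sqrt{\sigma^2+q(t)}}\Big)\Big|\le\frac\Lambda{\sqrt N}.\tag{7}$$

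The difficulty is that $n(t)$ depends on $Z$. We condition the weights on the observed history, as in [11, 13, 17], and compare with Gaussian weights by Lindeberg's method, which [12] applied to related dynamics. The step that handles the feedback is a martingale bound that is uniform over all possible overlaps of the final state with the past.

**Proof.** Condition on the clocks and the initial state. By Poisson tail bounds we may assume two things: each neuron has at most $\log N$ updates, and each time interval of length $N^{-1/2}$ contains at most $C\sqrt N$ updates. Number the updates $l=1,\dots,L$, where $L\le CN$. Let $t^l$ be the time of update $l$ and $n^l$ the state after it.

*Step 1: size of the inputs.* Fix $i$ and replace the outcomes of its updates by fair coins. In the modified system the trajectory is independent of the row $Z_i$. Hence $|Z_i\cdot n^l|>\log N$ has probability at most $2e^{-c\log^2N}$.

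The true joint law of weights and outcomes has density at most $2^{\log N}$ with respect to the modified law. A union bound over $i$ and $l$ proves the first claim.

*Step 2: conditional law of a row.* If update $l$ concerns a local neuron $i$, put $Y_l=Z_i\cdot n^{l-1}+\sigma\xi_l$. Let $\mathcal G_l$ be generated by these variables, the spontaneous-firing coins and the external outcomes, up to update $l$. It determines $n^0,\dots,n^l$. Let $\mathcal H_l$ be the event that $|Y_{l'}|\le2\log N$ for all local updates $l'\le l$. By Step 1, $\mathcal H_L$ has overwhelming probability.

The likelihood of the observations factorizes over rows, so the rows are independent given $\mathcal G_l$. Fix $i$, and let $l',l''$ run over its updates up to $l$. Put

$$\mathbf Y=(Y_{l'}),\qquad\Sigma_{l'l''}=(n^{l'-1},n^{l''-1}),\qquad\Omega=(\Sigma+\sigma^2)^{-1}.$$

For a vector $\mathbf a$ with bounded entries define

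$$\mu=\mathbf a^{\mathsf T}\Omega\mathbf Y,\qquad s=\mathbf a^{\mathsf T}\Omega\mathbf a.\tag{8}$$

The dimension is at most $\log N$ and $\|\Omega\|\le\sigma^{-2}$. On $\mathcal H_l$, both quantities are therefore $\Lambda$-Lipschitz in $\mathbf a$ for the maximum norm.

Now take $\mathbf a=((n^l,n^{l'-1}))_{l'}$ and $q=(n^l,n^l)$. Suppose $\psi$ and its first three derivatives are bounded by a power of $\log N$. We claim that on $\mathcal H_l$

$$\mathbb E\big[\psi(Z_i\cdot n^l)\mid\mathcal G_l\big]=\mathbb E_\xi\,\psi\big(\mu+\sqrt{q-s}\,\xi\big)+O(\Lambda/\sqrt N).\tag{9}$$

To prove this, freeze the states and write

$$\boldsymbol\zeta=\big((Z_i\cdot n^{l'-1})_{l'},\,Z_i\cdot n^l\big)=\sum_kZ_{ik}\mathbf v_k,$$

where the $\mathbf v_k$ are zero-one vectors. Let $\boldsymbol\zeta'$ be $\boldsymbol\zeta$ without its last coordinate, and put $\mathcal L(\boldsymbol\zeta)=e^{-|\boldsymbol\zeta'-\mathbf Y|^2/2\sigma^2}$. Let $\psi$ act on the last coordinate. Let $I_k(\psi)$ be the expectation of $\mathcal L\psi$ under the unconditioned law of the row, after its first $k$ entries have been replaced by centered Gaussians of the same variance.

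By Bayes' formula, the left side of (9) is $I_0(\psi)/I_0(1)$. When all entries have been replaced, Gaussian regression shows that this ratio equals the main term of (9).

For a zero-one vector $\mathbf v$ and $|\theta|,|\theta'|\le N^{-1/4}$,

$$\big|\partial_{\mathbf v}^3(\mathcal L\psi)(\boldsymbol\zeta+\theta\mathbf v)\big|\le\Lambda\,\mathcal L(\boldsymbol\zeta+\theta'\mathbf v)+e^{-c\log^4N}.$$

Indeed, if $|\boldsymbol\zeta'-\mathbf Y|\le\log^2N$, differentiation costs a factor $\Lambda$ and the shift changes $\mathcal L$ by a factor of at most two. Otherwise the left side is at most $e^{-c\log^4N}$.

The original entries are $O(N^{-1/2})$, and a Gaussian entry exceeds $N^{-1/4}$ in modulus with probability at most $2e^{-c\sqrt N}$. In the Taylor expansion in the $k$th entry, the terms up to second order agree for the two laws. Hence

$$|I_k(\psi)-I_{k-1}(\psi)|\le\Lambda N^{-3/2}I_{k-1}(1)+e^{-c\log^4N}.$$

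The fully Gaussian denominator is

$$\det(1+\Sigma/\sigma^2)^{-1/2}e^{-\mathbf Y^{\mathsf T}\Omega\mathbf Y/2}\ge e^{-C\log^3N},$$

so the additive errors are negligible. Iterating the bound with $\psi=1$ shows that all $I_k(1)$ agree up to a factor $1+O(\Lambda/\sqrt N)$. Summing it for general $\psi$ gives (9).

*Step 3: a martingale for every overlap profile.* Let $\mathcal P$ be the set of triples $(u,q,a)$ with $|u|\le2\log N$, $q\in[0,C]$, and $a:[0,t_1]\to[0,C]$ a $C$-Lipschitz function. We give $\mathcal P$ the supremum metric. For a fixed triple, define $\mu_{i,l}$ and $s_{i,l}$ by (8) with $\mathbf a=(a(t^{l'}))_{l'}$. Whenever the radicand is positive, put

$$\Gamma_{i,l}=\Phi\Big(\frac{u+\mu_{i,l}}{\sqrt{\sigma^2+q-s_{i,l}}}\Big).$$

In particular $\Gamma_{i,0}=\Phi(u/\sqrt{\sigma^2+q})$.

Suppose update $l$ concerns neuron $i\in\alpha$. Let $\Omega,\mathbf Y,\mathbf a$ refer to its earlier updates, and put $\tilde{\mathbf a}=((n^{l-1},n^{l'-1}))_{l'}$. The quantities

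$$\hat Y=\tilde{\mathbf a}^{\mathsf T}\Omega\mathbf Y,\qquad v=\sigma^2+(n^{l-1},n^{l-1})-\tilde{\mathbf a}^{\mathsf T}\Omega\tilde{\mathbf a}\ge\sigma^2,\qquad\theta=\frac{a(t^l)-\tilde{\mathbf a}^{\mathsf T}\Omega\mathbf a}v$$

are $\mathcal G_{l-1}$-measurable, and $|\theta|\le\Lambda$. Block inversion gives

$$\mu_{i,l}=\mu_{i,l-1}+\theta(Y_l-\hat Y),\qquad s_{i,l}=s_{i,l-1}+\theta^2v .$$

If $Y_l$ were Gaussian with mean $\hat Y$ and variance $v$, the conditional mean of $\Gamma_{i,l}$ would be exactly $\Gamma_{i,l-1}$. This follows from the identity $\mathbb E\,\Phi(x+x'\xi)=\Phi(x/\sqrt{1+x'^2})$.

Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes below $-\sigma^2/2$ and equals one above $-\sigma^2/4$. Put

$$\Delta_l=\mathbf 1_{\mathcal H_l}\,\chi(q-s_{i,l})\,(\Gamma_{i,l}-\Gamma_{i,l-1}).$$

Set $\Delta_l=0$ if the cutoff vanishes or the updated neuron is not in $\alpha$. Then $|\Delta_l|\le1$, and $\Delta_l$ is $\Lambda$-Lipschitz on $\mathcal P$. Averaging over $\xi_l$ and applying (9) at $l-1$ gives

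$$\big|\mathbb E[\Delta_l\mid\mathcal G_{l-1}]\big|\le\Lambda/\sqrt N+\mathbb P(\mathcal H_{l-1}\setminus\mathcal H_l\mid\mathcal G_{l-1}).$$

The sum over $l$ of the last term has expectation $\mathbb P(\mathcal H_L^c)$. It is therefore at most one with overwhelming probability.

It remains to bound the centered sums uniformly on $\mathcal P$. Lipschitz functions can be approximated by lattice paths, so $\mathcal P$ has $2^{-j}$-nets of cardinality at most $\exp(C2^j+C\log N)$.

Consider points of consecutive nets at distance at most $3\cdot2^{-j}$. By Azuma–Hoeffding, their martingales differ at all times by at most

$$\Lambda2^{-j}\sqrt L\cdot2^{j/2}\log N,$$

except with probability $2\exp(-c2^j\log^2N)$. The martingales on the coarsest net are bounded in the same way. Take a union bound and sum over $j$ until $2^j\ge N$, where the remaining approximation error is $O(\Lambda)$. With overwhelming probability,

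$$\sup_{\mathcal P}\max_{l\le L}\Big|\sum_{l'\le l}\Delta_{l'}\Big|\le\Lambda\sqrt N.\tag{10}$$

*Step 4: the actual profile.* Fix $l$. The function $t\mapsto(n^l,n(t))$ changes by at most $C/N$ per update. Its piecewise linear interpolant $a$ on a grid of mesh of order $N^{-1/2}$ is therefore $C$-Lipschitz and approximates it within $C/\sqrt N$. Since (10) is uniform, we may use this random $a$, together with $q=(n^l,n^l)$.

With the exact overlaps, $q-s_{i,l'}$ is a Gaussian conditional variance for every $l'\le l$, and hence nonnegative. With the interpolant it is at least $-\Lambda/\sqrt N$. All cutoffs therefore equal one, and (10) telescopes:

$$\frac1{N_\alpha}\sum_{i\in\alpha}\Gamma_{i,l}=\Phi\big(u/\sqrt{\sigma^2+q}\big)+O(\Lambda/\sqrt N).$$

By (9), $\Gamma_{i,l}$ is within $\Lambda/\sqrt N$ of $\mathbb E[\Phi((u+Z_i\cdot n^l)/\sigma)\mid\mathcal G_l]$. Given $\mathcal G_l$, the state $n^l$ is fixed and the rows are independent. Azuma–Hoeffding therefore lets us remove the conditional expectations from the average, at a cost of $\Lambda/\sqrt N$.

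A union bound over $l$ and over a grid of $u$ with mesh $1/N$ proves (7) for $|u|\le2\log N$. For larger $|u|$, both terms in (7) are within $e^{-c\log^2N}$ of the same value, $0$ or $1$. ∎

### Reduction to one variable

Given the connectivity, the activities and spike counts satisfy

$$dx_\beta=(F_\beta-x_\beta)\,dt+dM_\beta,\qquad K_\alpha(B)=\int_BF_\alpha\,dt+N^{-1/2}\Delta_BS_\alpha .$$

Here $F_X=m_X$, the processes $M_\beta$ and $S_\alpha$ are martingales, and $\Delta_B$ denotes the increment over $B$. With $W=\sqrt N\sum_\beta g_\beta M_\beta$, equation (6) gives exactly

$$dy=\Big[\sqrt N\Big(\rho+\sum_\alpha g_\alpha F_\alpha\Big)-y\Big]dt+dW.\tag{11}$$

Only one neuron is updated at a time, and a spike changes the state only if it is a transition $0\to1$. The predictable covariations therefore grow at the rates

$$(W,W):\ \sum_\beta\frac{g_\beta^2}{\gamma_\beta}D_\beta,\qquad(W,S_\alpha):\ \frac{g_\alpha}{\gamma_\alpha}U_\alpha,\qquad(S_\alpha,S_{\alpha'}):\ \mathbf 1_{\alpha=\alpha'}\frac{F_\alpha}{\gamma_\alpha}.\tag{12}$$

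Freedman's inequality and a union bound over a time grid of mesh $1/N$ give, with overwhelming probability,

$$\sqrt N\,|M_\beta(t)-M_\beta(t')|\le\Lambda\sqrt{|t-t'|+1/N}\qquad\text{for all }t,t'\le t_1 .$$

We work on the event where this bound and the Proposition hold, and where the initial activities are within $\Lambda/\sqrt N$ of their means. All variables below have fourth moments bounded by a power of $N$. The complement of this event therefore does not affect our second-moment estimates.

By (7), $F_E-F_I=O(\Lambda/\sqrt N)$. The linear equations for $x_E-x_I$ and $x_X-m_X$ show that both are $O(\Lambda/\sqrt N)$. Hence

$$x_\alpha=r-y/\sqrt N+O(\Lambda/\sqrt N).\tag{13}$$

Let $\bar q(t)$ be obtained from $q(t)=\sum_\beta\gamma_\beta p_\beta(1-p_\beta)j_\beta^2x_\beta$ by replacing $x_\alpha$ with $\max(r,0)$ and $x_X$ with $m_X$. Put

$$\varsigma(t)=w^{-1}\sqrt{\sigma^2+\bar q(t)},\qquad G(t,y)=b+(1-b)\Phi\big(y/\varsigma(t)\big).$$

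The function $\varsigma$ is Lipschitz and bounded away from zero.

If $w|y|\le2\log N$, then (13) gives $q-\bar q=O(\Lambda/\sqrt N)$, and (7) gives $F_\alpha=G(t,y)+O(\Lambda/\sqrt N)$. If $w|y|>2\log N$, then $F_\alpha$ and $G$ are within $e^{-c\log^2N}$ of the same value, $b$ or $1$. Thus

$$dy=\big[\sqrt N(\rho-G(t,y))-y+\eta\big]dt+dW,\qquad|\eta|\le\Lambda.\tag{14}$$

Let $\bar y$ solve (14) without $\eta$ and $W$, starting from $\sqrt N(r(0)-m_0)$. The fluctuation $z=y-\bar y$ satisfies

$$dz=-\lambda z\,dt+\eta\,dt+dW,\qquad\lambda=1+\sqrt N\,\frac{G(t,y)-G(t,\bar y)}{y-\bar y}\ge1 .$$

Any equation $dz=-\lambda z\,dt+d\Theta$ with $\lambda\ge\lambda_0\ge0$ on $[t-\ell,t]$ implies

$$|z(t)|\le e^{-\lambda_0\ell}|z(t-\ell)|+\sup_{t-\ell\le s\le t}|\Theta(t)-\Theta(s)|.\tag{15}$$

To see this, integrate by parts in the variation-of-constants formula. The weight $\exp(-\int_s^t\lambda)$ increases to one, so the forced part of $z(t)$ is an average of the increments $\Theta(t)-\Theta(s)$.

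In our case the supremum in (15) is at most $\Lambda\sqrt\ell$ for $\ell\ge1/N$. In particular, $|z|\le\Lambda$ throughout.

### Mean activity

Put $P(t)=e^t(r(t)-b)$ and $P^*(t)=\sup_{s\le t}P(s)=e^t(m(t)-b)$. Then

$$P'=e^t(\rho-b),\qquad P(t+T)=e^TP(t),\qquad P^*>0 .$$

At a balanced time, $P'\ge0$. If $P'=0$ there, regularity makes this time a nondegenerate maximum of $P$, and hence a release. Conversely, every release is a zero of $P'$. So either all times are balanced and $\rho>b$ throughout, or finitely many balanced and free arcs of positive length alternate in each cycle.

Let $d(t)$ be the minimum of $1$ and the time to the next release. By regularity,

$$\rho-b\ge c\,d\ \text{ on the balanced set},\qquad m-r\ge c\,(t-t_r)^2(t_c-t)\ \text{ on a free arc}.\tag{16}$$

**Lemma 1.** *There is a time $t_2$, independent of $N$ and $t_1$, such that on $[t_2,t_1]$*

$$\bar y\le C,\qquad\bar y=\sqrt N(r-m)+O(\log N).$$

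**Proof.** Since $\max\rho<1$, we have $\bar y'\le-c\sqrt N$ whenever $\bar y$ exceeds a suitable constant. Also $\bar y(0)\le\sqrt N$. Hence $\bar y\le C$ after a fixed time $t'$.

Put $Q=P-e^t\bar y/\sqrt N$. Then $Q(0)=m_0-b$ and $Q'=e^t(G(t,\bar y)-b)\ge0$. For $t\ge t'+T$, monotonicity gives

$$Q(t)\ge\sup_{[t',t]}P-C/\sqrt N=P^*(t)-C/\sqrt N .$$

For the upper bound, compare $Q$ with the nondecreasing function $\max(1,P^*)$. Whenever $Q$ exceeds it by $e^{t_1}\log N/\sqrt N$, we have $\bar y\le-\log N$ and therefore $Q'\le e^{-c\log^2N}$. It follows that $Q\le\max(1,P^*)+C\log N/\sqrt N$. Choose $t_2\ge t'+T$ with $P^*(t_2)\ge1$. ∎

We set $t_*=t_2+2T$. If there are no free arcs, we treat $[t_2,t_1]$ as a single balanced arc with $d\equiv1$.

Lemma 1, the bound $|z|\le\Lambda$ and (13) give

$$x_\alpha=m+O(\Lambda/\sqrt N).\tag{17}$$

Consequently

$$\int_BF_\alpha\,dt=\Delta_Bx_\alpha+\int_Bx_\alpha\,dt-\Delta_BM_\alpha=\int_B\nu\,dt+O(\Lambda/\sqrt N).$$

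This proves Theorem 1(a).

### Fluctuations along the cycle

Fix $\varepsilon$ with $0<2\varepsilon<1/2-\kappa$.

**Lemma 2.** *On a balanced arc $[t_c,t_r]$,*

$$z(t)^2\le\frac\Lambda{\sqrt N\,d(t)}\qquad\text{for }t_c+N^{-1/2+\varepsilon}\le t\le t_r-N^{-1/4}.\tag{18}$$

*Moreover,*

$$z(t)^2\le\Lambda\big(N^{-1/4}+|t-t_r|\big)\qquad\text{for }t\ge t_r-N^{-1/4}.\tag{19}$$

**Proof.** Put $v=\bar y/\varsigma$. By Lemma 1, $-C\log N\le v\le C$ on the arc. Choose $c_0\le1/2$ with $\rho-b\ge2c_0d$. Consider a time $t$ with

$$t_c+\tfrac12N^{-1/2+\varepsilon}\le t\le t_r-N^{-1/4}.$$

One of $t-t_c$ and $d(t)$ is bounded below by a constant, so $\sqrt N(t-t_c)d(t)\ge cN^\varepsilon$.

At any earlier time of the arc at which $\Phi(v)\le c_0d(t)$, we have

$$v'\ge c\sqrt N\,d(t)-C\log N\ge\tfrac c2\sqrt N\,d(t).$$

Thus $\Phi(v)$ reaches the level $c_0d(t)$ within time $C\log N/(\sqrt Nd(t))$ and does not fall below it again before $t$. Hence $\Phi(v(t))\ge c_0d(t)$.

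For $v\le C$ we have $\Phi'(v)\ge c\,\Phi(v)$. Because $|v|\le C\log N$, the function $\Phi'$ changes by a bounded factor within distance $1/\log N$ of $v$. Since $|z|\le\Lambda$, this neighborhood occupies a fraction at least $1/\Lambda$ of the interval between $\bar y/\varsigma$ and $y/\varsigma$. Therefore $\lambda(t)\ge\sqrt Nd(t)/\Lambda_1$ for a fixed power $\Lambda_1$ of $\log N$.

For $t$ as in (18), apply (15) with $\ell=\Lambda_1\log^2N/(\sqrt Nd(t))$. We have $\ell\le(t-t_c)/2$, and $d$ is nonincreasing on the arc. The lower bound on $\lambda$ therefore holds on all of $[t-\ell,t]$, which gives (18).

Finally, (19) follows from (15) with $\lambda_0=0$, started at $t_r-N^{-1/4}$. ∎

We call $[t_r+N^{-1/4+\varepsilon},\,t_c-N^{-1/2+\varepsilon}]$ the *core* of the free arc $(t_r,t_c)$.

**Lemma 3.** *On the core, $dz=-z\,dt+dW+O(1/N)\,dt$, and uniformly $\langle z(t)\rangle\to0$ and $\operatorname{Var}z(t)-V(t)\to0$. At the right end of the core, $z$ converges in law to a centered Gaussian of variance $V(t_c)>0$.*

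**Proof.** By (16) and Lemma 1, both $y$ and $\bar y$ are below $-cN^\varepsilon$ on the core. Every $f(h_i)$, and also $G(t,\bar y)$, then equals $b$ up to an error smaller than any power of $N$. The equation for $z$ follows from (11). Together with (19), it gives

$$z(t)=\int_{t_r}^te^{-(t-s)}\,dW(s)+O(\Lambda N^{-1/8+\varepsilon/2}).$$

On the core, $D_\alpha=b(1-m)+(1-b)m+o(1)$ and $D_X=2m_X(1-m_X)+o(1)$. Since $m'=b-m$ there, the first rate in (12) converges to $A'+2A$. This limit is strictly positive because $m>b$. The rest of the arc has vanishing length, and the rates are bounded on it. Finally,

$$\int_{t_r}^te^{-2(t-s)}(A'+2A)(s)\,ds=V(t).$$

The martingale isometry gives the first two moments. The jumps of $W$ are $O(N^{-1/2})$, so the martingale central limit theorem gives the limit law. ∎

Since $N\operatorname{Var}(\sum_\beta g_\beta x_\beta)=\operatorname{Var}z$, Lemmas 2 and 3 prove Theorem 1(c).

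### Covariances: proof of Theorem 1(b)

Integrate (11) over a bin and use $-\sum_{\alpha'}g_{\alpha'}F_{\alpha'}=F_\alpha+O(\Lambda/\sqrt N)$. This gives

$$\sqrt NK_\alpha(B)=\text{deterministic}+\Delta_B(W+S_\alpha)-\Delta_Bz+O(\Lambda\delta).\tag{20}$$

Because $N^{-1/2+\varepsilon}\ll\delta/\log N$, no bin edge lies within $N^{-1/2+\varepsilon}$ of a capture. We sort the bins into three classes and extract a main term $\Xi_\alpha(B)$ from (20).

*Bins contained in a core.* Here $\Delta_BW-\Delta_Bz=O(\Lambda\delta)$ by Lemma 3. Put $\Xi_\alpha=\Delta_BS_\alpha$.

*Bins containing a capture.* The left edge lies in a core, and (18) applies at the right edge. Let $\Xi_\alpha$ be the value of $z$ at the left edge. The other random terms in (20) have second moment $o(1)$, and the number of such bins is bounded.

*All other bins.* Put $\Xi_\alpha=\Delta_B(W+S_\alpha)$. The edges of these bins are at least $\delta/2$ apart, and they fall into three groups.

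- The edges covered by (18) contribute at most $\Lambda(N^{-1/4}+N^{-1/2}/\delta)$ to the sum of $z^2$, by a harmonic sum.
- At most $C(1+N^{-1/4+\varepsilon}/\delta)$ edges lie within $N^{-1/4+\varepsilon}$ of a release. Each has $z^2\le\Lambda N^{-1/4+\varepsilon}$ by (19).
- At most one further edge per arc lies in a core. It has $z^2\le\Lambda(N^{-1/4+\varepsilon}+\delta)$, again by (19).

Altogether,

$$\sum_{\text{edges}}z^2\le\Lambda\big(N^{-1/4+\varepsilon}+N^{-1/2+2\varepsilon+\kappa}+\delta\big)\longrightarrow0 .$$

The terms $O(\Lambda\delta)$ contribute $O(\Lambda\delta)$ to the sum of squares over all bins. Hence the second moments of all remainders sum to $o(1)$. Also $\sum_B\langle\Xi_\alpha(B)^2\rangle\le C$, by (12) and Lemma 3. The Cauchy–Schwarz inequality yields

$$\sum_B\big|N\operatorname{Cov}(K_\alpha(B),K_{\alpha'}(B))-\operatorname{Cov}(\Xi_\alpha(B),\Xi_{\alpha'}(B))\big|\longrightarrow0.$$

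To obtain $\mathcal C_{\alpha\alpha}$ we must subtract the terms with $i=i'$. The count $k_i(B)$ is at most the number of updates of $i$ in $B$, which is Poisson with mean at most $2\delta$. Thus $\operatorname{Var}k_i(B)=\langle k_i(B)\rangle+O(\delta^2)$, and

$$\frac N{N_\alpha^2}\sum_{i\in\alpha}\operatorname{Var}k_i(B)=\frac1{\gamma_\alpha}\int_B\langle F_\alpha\rangle\,dt+O(\delta^2).$$

In the first and third classes this cancels the $(S_\alpha,S_\alpha)$ term of (12). In the second class it is $O(\delta)$.

What remains is zero in the first class and $V(t_c)+o(1)$ in the second. In the third class it is the integral over $B$ of the right side of (3). The union of the bins of the third class differs from the balanced set by a set of length $o(1)$, and the integrand is bounded. This proves (4). ∎

For the single population, (17) gives $\int_BR\,dt=-\Delta_Bm+O(\Lambda/\sqrt N)$ on bins within the balanced set. These errors sum to $o(1)$, which gives (5).

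### The onset: proof of Theorem 2

Put $t'=t_c-N^{-1/2+\varepsilon}$ and $\rho_c=\rho(t_c)$, and note that $G(t_c,\cdot)=G_c$.

On the interval $|t-t_c|\le N^{-1/2+\varepsilon}$ we have $|y|\le CN^\varepsilon$. The functions $\rho$ and $G$ are Lipschitz in $t$, uniformly in $y$. The drift in (14) therefore differs from $\sqrt N(\rho_c-G_c(y))$ by $O(N^\varepsilon)$. The integral of this difference tends to zero, and so does the oscillation of $W$ over the interval. Applying (15) to the difference between $y$ and the solution of the frozen equation gives, uniformly on the interval,

$$y(t)=\hat y\Big(\sqrt N(t-t')+\hat y^{-1}(y(t'))\Big)+o(1).$$

The function $G_c-b$ has a Gaussian tail. Hence $\hat y^{-1}(y)=y/(\rho_c-b)+\text{const}+o(1)$ as $y\to-\infty$. Define

$$t_N=t'-\hat y^{-1}(\bar y(t'))/\sqrt N .$$

The left derivative of $r-m$ at $t_c$ is $\rho_c-b$. Lemma 1 thus gives $\bar y(t')=-(\rho_c-b)N^\varepsilon+O(\log N)$, and so $t_N=t_c+O(\log N/\sqrt N)$. Moreover,

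$$y\big(t_N+s/\sqrt N\big)=\hat y\Big(s+\frac{z(t')}{\rho_c-b}\Big)+o(1).$$

Lemma 3 and $F_\alpha=G(t,y)+o(1)$ give the convergence in law.

The averages of $\prod_if(h_i)$ and $\prod_i\langle f(h_i)\rangle$ over sets of $k$ neurons equal $F_\alpha^k$ and $\langle F_\alpha\rangle^k$, up to $O(1/N)$. Since $F_\alpha$ is bounded, its moments converge. The limit is strictly positive by Jensen's inequality, because $s_0>0$ and $\Psi$ is strictly increasing. ∎

### Proofs of the corollaries

**Corollary 1.** The extreme values of $\rho$ are $r_0\pm r_1\sqrt{1+\omega^2}$. Below the threshold $P$ is strictly increasing, so all times are balanced.

Above the threshold, $\rho-b$ has two simple zeros per cycle. At a maximum of $r$ we have $\rho=r>b$, so $P$ is positive and increasing there. Its next local maximum $t_r$ therefore satisfies $0<P(t_r)<P(t_r+T)$. Between $t_r$ and $t_r+T$, the function $P$ first decreases and then increases. It returns to the value $P(t_r)$ exactly once, and with positive slope. ∎

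**Corollary 2(a).** Take $r=b+\epsilon_1(\sin\omega t-1+\epsilon_1)$ with $\epsilon_1>0$ small. This drive is above the threshold of Corollary 1. On the balanced arc $r=m>b$, which forces $\sin\omega t>1-\epsilon_1$.

As $\epsilon_1\to0$, the length of this arc tends to zero, and $m$ and $\nu$ tend uniformly to $b$. By (2), the limit of $V(t_c)$ is at least $g_I^2\gamma_I^{-1}b(1-b)(1-e^{-2T})>0$. The claim follows because $R$ is uniformly bounded and vanishes off the balanced arc. ∎

**Corollary 2(b).** Write $\pi=\sum_k\pi_k\delta_{s_k}$ with $\pi_k>0$. Define $\ell_k$ by $1-e^{-2\ell_k}=c\pi_k$, with $c$ so small that the arcs $[s_k-\ell_k,s_k]$ are disjoint on the cycle. Choose a smooth periodic function $\phi$ with these properties:

- It is positive outside the arcs and at each $s_k$.
- It has exactly two zeros in each arc. Both are simple, and the first is at the left end.
- The integral of $e^t\phi(t)$ over each arc is zero.

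Let $r$ be the periodic solution of $r+r'=b+\epsilon_1\phi$. Then $P(t)=\epsilon_1\int_{-\infty}^te^s\phi(s)\,ds$. For small $\epsilon_1>0$ the drive is regular, and its free arcs are exactly $(s_k-\ell_k,s_k)$.

As $\epsilon_1\to0$, both $\nu-b$ and $m'$ tend uniformly to zero, while $V(s_k)\to c\,b(1-b)\pi_k$. Now apply (5). ∎

## Discussion

An unstructured network can lock excess synchrony to a single phase of a sinusoidal input. The mechanism combines two ingredients that also appear in [6]: the intrinsic variance of binary units, and its suppression at the population level by inhibition. Above the threshold of Corollary 1 they act at different times. Variance accumulates along the free arc and is removed within one bin at the capture, so the jump of the population variance equals the weight of the point mass. The weight is zero for all amplitudes below the threshold, which is why an expansion around the undriven state does not reveal it.

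Our conclusion concerns the shape of the phase histogram. The excess per pair and per cycle is of order $1/N$, like the covariances in [6]. We do not claim that it matches the magnitude observed in [4], or that assemblies are absent there. Corollary 2 shows that, when neurons can fire spontaneously, the sharpness of the locking cannot decide this question, even at an almost flat rate.

The theorems also suggest tests. A peak produced by this mechanism coincides with an upward step of the firing rate. It has the same weight for excitatory and inhibitory pairs. Within the peak, the population rate in single trials is a time-shifted copy of one onset profile.

Several restrictions remain. We take $N\to\infty$ in a fixed cycle and do not interchange this limit with the long-time limit. The onset jitter $s_0/\sqrt N$ must be small compared with a bin, so weak rate modulation requires large networks. We do not cover sparse connectivity, fixed in-degrees, synaptic delays, saturating drives or the exact threshold amplitude. Nor do we cover the third architecture of [6], in which excitatory and inhibitory cells receive different inputs. There the mean inputs form a two-dimensional fast system that can oscillate, and the contraction estimate (15) is no longer available.
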